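\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Fastest rates of joint convergence]{Fastest rates of joint convergence for smallest and largest insurance claims when $0<\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent claims with a common regularly varying tail of exponent $0<\alpha<1$, counted by an independent near mixed Poisson process. For fixed $s$, split their total into the sum of the $s$ largest claims, the next claim, and the rest. We determine how fast this triple, once normalised, can approach its limit law. Suppose that the mixing variable equals one, and let $\omega$ be increasing and regularly varying with positive index. Then some claim distribution and some counting process give the rate $O(e^{-\omega(t)})$ if and only if $\int^\infty(\omega(t)/t)^{1+1/(2\alpha)}dt<\infty$. If the claim distribution may change with $t$, the best rate is $\exp\{-(c_\alpha+o(1))(t\log^{2\alpha}t)^{1/(1+2\alpha)}\}$, with an explicit $c_\alpha$. The lower bounds hold in Kolmogorov distance and the examples converge in total variation. Both results extend to integrable mixing variables whose Laplace exponent is regularly varying with positive index.
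\end{abstract}
\maketitle

\section{Introduction}

In a portfolio with very heavy-tailed claims, a few of them account for a substantial part of the total. The limit theory for this phenomenon goes back to Darling \cite{Da}, Chow and Teugels \cite{CT} and LePage et al. \cite{LWZ}; see also Hees and Scheffler \cite{HS}. Albrecher, Robert and Teugels \cite{ART} obtained the joint limit law of the largest and the smallest claims when the number of claims follows a near mixed Poisson process. Their theorem has no error term. We ask how small that term can be made, if both the claim distribution and the counting process are chosen as favourably as possible.

For the total alone, or for the largest claim alone, there is no obstacle: with a deterministic number of claims, a stable distribution makes the first limit exact and a Fr\'echet distribution the second. For the joint law there turns out to be a barrier, which we locate precisely.

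Let $X_1,X_2,\ldots$ be independent positive claims with distribution function $F$, where
\begin{equation}\label{rv}
\overline F(x)=1-F(x)=x^{-\alpha}\ell(x),\qquad 0<\alpha<1,
\end{equation}
and $\ell$ is slowly varying. Put $\gamma=1/\alpha$ and $U(t)=F^{\leftarrow}(1-1/t)$. Standard facts on regular variation are taken from \cite{BGT}. The number $N(t)$ of claims up to time $t$ is independent of the claims and has generating function $Q_t$. It is \emph{near mixed Poisson} (NMP), which means that $N(t)/t$ converges in distribution to a variable $\Theta$. Then
\[
t^{-r}Q_t^{(r)}(1-v/t)\to q_r(v):=E\{\Theta^re^{-v\Theta}\},\qquad v>0 .
\]
The basic example is the \emph{mixed Poisson} process, which given $\Theta$ is Poisson with rate $\Theta$. Unless we say otherwise, the law of $\Theta$ is fixed and satisfies
\begin{equation}\label{A}
E\{\Theta\}<\infty,\qquad \kappa:=-\log q_0\ \text{ is regularly varying at $\infty$ with index }\rho\in(0,1].
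\end{equation}
This covers $\Theta=1$, every integrable $\Theta$ that is bounded away from zero ($\rho=1$), and inverse Gaussian mixing ($\rho=1/2$).

We absorb the normalisation into the claims and write $F_t$ for their distribution at time $t$. The setting of \cite{ART} is $F_t(x)=F(U(t)x)$, but we also allow arbitrary distributions $F_t$ on $(0,\infty)$. Fix an integer $s\ge0$. Among $N(t)$ claims drawn from $F_t$, let $\Lambda_s(t)$ be the sum of the $s$ largest, $\Xi_s(t)$ the next largest, and $\Sigma_s(t)$ the sum of all others. Missing claims count as zero. Proposition 3.1 of \cite{ART} states that, for $F_t(x)=F(U(t)x)$,
\begin{equation}\label{limit}
V(t):=(\Lambda_s(t),\Xi_s(t),\Sigma_s(t))\overset{D}{\to}V:=(\Lambda_s,\Xi_s,\Sigma_s).
\end{equation}
Here $V$ is formed in the same way from the points of a process which, given $\Theta$, is Poisson on $(0,\infty)$ with intensity $\Theta\Pi$, where $\Pi(dx)=\alpha x^{-\alpha-1}dx$. We measure the error by
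\[
d_K(t)=\sup_{x\in\mathbb R^3}|P(V(t)\le x)-P(V\le x)|
\]
and by the larger quantity $d_{TV}(t)=\sup_B|P(V(t)\in B)-P(V\in B)|$.

We find the exact logarithmic asymptotics of the smallest possible error when $F_t$ is unrestricted. We then give an integral test for the regularly varying exponents that a single $F$ can achieve. To illustrate, let $\alpha=1/2$ and $\Theta=1$. The smallest error at time $t$ is $\exp\{-(1+o(1))\sqrt{t\log t/\pi}\}$, and a single $F$ can achieve $O(\exp\{-\sqrt t/(\log t)^p\})$ if and only if $p>1/2$.

The nearest result in spirit is that of Rootz\'en \cite{Ro}: maxima can converge at any exponential rate, while a faster rate forces an extreme value distribution. Rates for sums are treated by Christoph and Wolf \cite{CW}, and rates for truncations of the Poisson series by Bentkus et al. \cite{BGP}. Our examples rest on the idea of replacing the small jumps of a L\'evy measure by a finite measure with the same first moments. This idea is due to Tankov \cite{Ta} and was developed by Kohatsu-Higa et al. \cite{KOT}. They obtain weak errors of arbitrary polynomial order, and their optimality statements concern the error bound rather than the distance between the laws. Gauss quadrature is also used for matching cumulants by Clark \cite{Cl}. We know of no earlier lower bound for the joint law that holds for all claim distributions, even with Poisson counts.

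Section \ref{s2} collects the tools. Section \ref{s3} treats claim distributions that depend on $t$, and Section \ref{s4} a fixed claim distribution. The results of these two sections are proved in Section \ref{s5}, and Section \ref{s6} contains closing comments.

\section{Preliminaries}\label{s2}

For $w\ge0$ and $y>0$ put
\[
\Psi_F(w,y)=\int\big(1-e^{-wx}1_{\{x\le y\}}\big)\,dF(x),
\]
and define $\Psi(w,y)$ in the same way with $\Pi$ in place of $F$. Thus $\Psi_F(0,y)=\overline F(y)$, $\Psi(0,y)=y^{-\alpha}$ and $\Psi(cw,y/c)=c^\alpha\Psi(w,y)$. Conditioning on the middle coordinate, as in Propositions 2.1 and 3.1 of \cite{ART}, gives for continuous $F=F_t$ and $y>0$
\begin{align}
E\{e^{-\lambda\Lambda_s(t)-w\Sigma_s(t)};\Xi_s(t)\in dy\}&=\frac1{s!}\Big(\int_y^\infty e^{-\lambda x}dF(x)\Big)^sQ_t^{(s+1)}(1-\Psi_F(w,y))\,dF(y),\label{tr1}\\
E\{e^{-\lambda\Lambda_s-w\Sigma_s};\Xi_s\in dy\}&=\frac1{s!}\Big(\int_y^\infty e^{-\lambda x}\Pi(dx)\Big)^sq_{s+1}(\Psi(w,y))\,\Pi(dy).\label{tr2}
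\end{align}
If $f(x)=f_1(x_1)f_2(x_2)f_3(x_3)$, where $f_i$ has finite total variation $\operatorname{var}(f_i)$ on $[0,\infty)$, then integration by parts yields
\begin{equation}\label{bv}
|E\{f(V(t))\}-E\{f(V)\}|\le d_K(t)\prod_{i=1}^3\big(|f_i(\infty)|+\operatorname{var}(f_i)\big).
\end{equation}

Next, let
\[
H_t(v)=\overline F_t(v^{-\gamma}),\qquad G_t(v)=\sum_{j=0}^s\frac{v^j}{j!}Q_t^{(j)}(1-v),\qquad G(v)=\sum_{j=0}^s\frac{v^j}{j!}q_j(v).
\]
We have $G_t'(v)=-v^sQ_t^{(s+1)}(1-v)/s!$ and $G'(v)=-v^sq_{s+1}(v)/s!$. For every $j$, both $v^jQ_t^{(j)}(1-v)/j!$ and $v^jq_j(v)/j!$ are probabilities. Hence
\begin{equation}\label{der}
|G_t^{(k)}(v)|\le C_kv^{-k}\quad(0<v\le1),\qquad |G^{(k)}(v)|\le C_kv^{-k}\quad(v>0),
\end{equation}
where $C_k$ depends only on $k$ and $s$. The laws of $\Xi_s(t)$ and $\Xi_s$ give
\begin{equation}\label{marg}
|G_t(H_t(v))-G(v)|\le d_K(t).
\end{equation}
Now $G_t$ is monotone, $G_t(v/t)\to G(v)$, and $G$ is strictly decreasing. Therefore
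\begin{equation}\label{first}
d_K(t)\to0\quad\text{implies}\quad tH_t(v)\to v\ \text{ for every }v>0.
\end{equation}

By Jensen's inequality, $q_r\ge q_0\,(q_1/q_0)^r=q_0\,(\kappa')^r$. As $\kappa$ is concave, $\kappa'(v)\ge(\kappa(2v)-\kappa(v))/v\ge1/v$ for large $v$. So, for every $r$,
\begin{equation}\label{qlow}
q_r(v)\ge\exp\{-(1+o(1))\kappa(v)\},\qquad v\to\infty.
\end{equation}

The constant in Section \ref{s3} comes from the Jacobi polynomials
\[
p_n(x)=\sum_{k=0}^n(-1)^k\binom nk\frac{(n+1-\alpha)_k}{(1-\alpha)_k}x^k ,
\]
where $(a)_k$ is the rising factorial. They are orthogonal for the weight $x^{-\alpha}$ on $(0,1)$; see \cite{Sz}. By the Chu--Vandermonde identity,
\[
m_n:=p_n(1)^2=\Big(\frac{n!}{(1-\alpha)_n}\Big)^2\sim\Gamma(1-\alpha)^2n^{2\alpha}.
\]

\begin{lemma}\label{jac}
For $n\ge1$, the absolute values of the coefficients of $p_n$ have sum at most $C^n$, and
\[
\int_0^1(1-p_n^2)\,d\Pi=m_n-1,\qquad \int_0^1|1-p_n^2|\,d\Pi=O(m_n).
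\]
There is a measure $\sigma_n$ on $(0,1)$ of mass $m_n-1$ with $\int x^jd\sigma_n=\int_0^1x^jd\Pi$ for $1\le j\le2n$.
\end{lemma}

\noindent\textbf{Proof:} For $1\le k\le n$ we have $(n+1-\alpha)_k\le4^nk!$ and $(1-\alpha)_k\ge(1-\alpha)(k-1)!$, which bounds the coefficients. Integration by parts turns the first integral into $p_n(1)^2-1-2\int_0^1p_np_n'x^{-\alpha}dx$, and the last term vanishes by orthogonality. Write $p_n(x)=\prod_i(1-x/x_i)$, where $\sum_i1/x_i=|p_n'(0)|=O(n^2)$. Then $1-p_n(x)^2\le\min(1,2|p_n'(0)|x)$ for $x>0$. So the positive part of $1-p_n^2$ has integral $O(n^{2\alpha})$, and the second estimate follows from the first.

Let $w_i>0$ be the weights of the Gauss formula for $x\Pi(dx)$ on $(0,1)$, and put $\sigma_n=\sum_iw_ix_i^{-1}\delta_{x_i}$. This measure has the stated moments, and its mass is $\int(1-p_n^2)\,d\sigma_n=m_n-1$. \hfill$\Box$\medskip

Both of our constructions use the following estimate.

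\begin{proposition}\label{smooth}
Let $N$ be mixed Poisson and $\nu=tF_t$. For each $\varepsilon\in(0,1)$ there is $A=A(\alpha,\varepsilon)$ such that, for all $u>0$ and $L=u^{-\gamma}$,
\[
d_{TV}(t)\le2\varepsilon^{-s-1}q_0\big((1-\varepsilon)^2u\big)+E\{\Theta\}\Big(|\nu-\Pi|(L,\infty)+\sum_{j\ge1}\frac{A^j}{j!}|\Delta_j|\Big),
\]
where $\Delta_j=\int_{(0,L]}(x/L)^j\,d(\nu-\Pi)$.
\end{proposition}

\noindent\textbf{Proof:} Given $\Theta=\theta$, we compare Poisson processes with intensities $\theta\nu$ and $\theta\Pi$. At a cost of $\theta|\nu-\Pi|(L,\infty)$, we may suppose that they share their points above $L$, and that these have intensity $\theta\Pi$. Let $K$ be the number of these points, and $K'$ the number above $L'=((1-\varepsilon)u)^{-\gamma}$. Let $Z$ and $Z'$ be the two sums of the points in $(0,L]$.

On $\{K'>s\}$, condition on $K$ and on the $s+1$ largest points, the smallest of which is some $y>L'$. The first two coordinates of the triples agree. The third ones are $W+Z$ and $W+Z'$, where $W$ is an independent sum of $m=K-s-1$ independent variables whose law $\varphi$ is proportional to $\Pi$ on $(L,y)$. Since $\Pi(L,y)\ge\varepsilon u$, the density of $\varphi$ has total variation at most $2\alpha/(\varepsilon L)$.

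Fix a probability density $\chi_0$ with finite first absolute moment whose Fourier transform vanishes off $[-1,1]$, and put $\chi(x)=(A/L)\chi_0(Ax/L)$. In the total variation norm, $\|\varphi-\varphi*\chi\|\le C/(\varepsilon A)\le\varepsilon$ if $A$ is large. Hence
\[
\varphi^{*m}=g+(\varphi-\varphi*\chi)^{*m},
\]
where the last term has norm at most $\varepsilon^m$ and $\|g\|_1\le2$. Moreover $g$ lies in the space $\mathcal B$ of integrable functions whose Fourier transform vanishes off $[-A/L,A/L]$.

On $\mathcal B$ we have Bernstein's inequality $\|f'\|_1\le(A/L)\|f\|_1$; see \cite[Chapter 11]{Bo}. So
\[
\mathcal Af=\int_{(0,L]}(f(\cdot-x)-f)\,\nu(dx)=\sum_{j\ge1}\frac{(-1)^j}{j!}f^{(j)}\int_{(0,L]}x^j\nu(dx)
\]
is a bounded operator on $\mathcal B$, as is its analogue $\mathcal A'$ for $\Pi$. They generate commuting contraction semigroups, and $e^{\theta\mathcal A}$, $e^{\theta\mathcal A'}$ are the convolutions with the laws of $Z$, $Z'$. Thus
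\[
\|(e^{\theta\mathcal A}-e^{\theta\mathcal A'})g\|_1\le\theta\|(\mathcal A-\mathcal A')g\|_1\le2\theta\sum_{j\ge1}A^j|\Delta_j|/j! .
\]
The conditional distance is therefore at most $\varepsilon^{K-s-1}+\theta\sum_jA^j|\Delta_j|/j!$. It remains to average, using $E\{\varepsilon^K\}\le E\{\varepsilon^{K'}\}=q_0((1-\varepsilon)^2u)$ and $P(K'\le s)\le\varepsilon^{-s}E\{\varepsilon^{K'}\}$. \hfill$\Box$

\section{The best rate when the claim distribution may depend on $t$}\label{s3}

The NMP condition says nothing about the fine structure of $N(t)$. One might therefore hope to design a counting process that compensates for the defects of $F_t$. Our first result excludes this: a very small error forces a multiple of $F_t$ to imitate $\Pi$, whatever the counting process.

\begin{proposition}\label{rigid}
Let $N$ be NMP. Suppose that $d_K(t)=O(e^{-\omega})$ as $t\to\infty$ along some sequence, where $\omega=\omega(t)\ge t^c$ for some $c>0$, and $u:=\kappa^{-1}(\omega)\le t$. Then there are $\tau=\tau(t)\sim t$ and $b=b(t)\to0$ such that the following hold along this sequence, for each fixed $\beta\in(0,1)$.
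\begin{enumerate}
\item[(a)] Uniformly for $1\le y^{-\alpha}\le\beta u$,
\[
|\tau\overline F_t(y)-y^{-\alpha}-b|\le\exp\{-(1-\beta^\rho-o(1))\,\omega/2\}.
\]
\item[(b)] If $3\beta^\rho<1$, then uniformly for $w\ge0$ and $y\le1$ with $\Psi(w,y)\le\beta u$,
\[
|\tau\Psi_{F_t}(w,y)-\Psi(w,y)-b|\le\exp\{-(1-3\beta^\rho-o(1))\,\omega\}.
\]
\end{enumerate}
\end{proposition}

The measure $\tau F_t$ has mass about $t$, whereas $\Pi$ is infinite, and this limits the quality of the imitation. Put
\[
T(\omega)=\Gamma(1-\alpha)^2\,\kappa^{-1}(\omega)\Big(\frac{\omega}{2\log\omega}\Big)^{2\alpha},\qquad\omega\ge e,
\]
and let $\omega^*$ be the inverse function of $T$.

\begin{proposition}\label{best}
Let $0<\alpha<1$, fix $s\ge0$, and assume \eqref{A}.
\begin{enumerate}
\item[(i)] For every NMP process and all distributions $F_t$ on $(0,\infty)$,
\[
d_K(t)\ge\exp\{-(1+o(1))\,\omega^*(t)\}.
\]
\item[(ii)] For the mixed Poisson process there are distributions $F_t$, each with an exact Pareto tail of exponent $\alpha$, such that
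\[
d_{TV}(t)\le\exp\{-(1-o(1))\,\omega^*(t)\}.
\]
\end{enumerate}
For $\Theta=1$ the exponent is
\[
\omega^*(t)\sim\Big(\frac{t}{\Gamma(1-\alpha)^2}\Big)^{1/(1+2\alpha)}\Big(\frac{2\log t}{1+2\alpha}\Big)^{2\alpha/(1+2\alpha)}.
\]
\end{proposition}

\begin{remark}
The factors of $T$ reflect the two ends of the sample. To reach accuracy $e^{-\omega}$, the large claims require a Pareto tail down to the level $L$ at which $\Pi(L,\infty)=\kappa^{-1}(\omega)$. Below $L$, the small claims require about $2n=\omega/\log\omega$ correct moments, and this multiplies the necessary mass by $m_n$.
\end{remark}

\section{Attainable rates when the claim distribution is fixed}\label{s4}

We return to a single distribution $F$, which must now serve all large $t$ at once.

\begin{proposition}\label{test}
Let $0<\alpha<1$, fix $s\ge0$, and assume \eqref{A}. Let $\omega$ be continuous, strictly increasing and regularly varying with positive index. The following are equivalent.
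\begin{enumerate}
\item[(i)] There are a distribution $F$ on $(0,\infty)$, constants $a(t)>0$ and an NMP process such that $F_t(x)=F(a(t)x)$ gives $d_K(t)=O(e^{-\omega(t)})$.
\item[(ii)] There is an $F$ satisfying \eqref{rv} such that the mixed Poisson process and $F_t(x)=F(U(t)x)$ give $d_{TV}(t)=O(e^{-\omega(t)})$.
\item[(iii)] We have
\begin{equation}\label{int}
\int^\infty\omega(t)\Big(\frac{\kappa^{-1}(\omega(t))}{t}\Big)^{1/(2\alpha)}\frac{dt}t<\infty .
\end{equation}
\end{enumerate}
The distribution in (ii) can be chosen independently of $s$. For $\Theta=1$, condition \eqref{int} reads $\int^\infty(\omega(t)/t)^{1+1/(2\alpha)}dt<\infty$.
\end{proposition}

Condition \eqref{int} is unchanged if $\omega$ is replaced by a function of the same order, so continuity and strict monotonicity are only conveniences. Evaluating the integral gives an explicit threshold.

\begin{corollary}\label{cor}
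Suppose in addition that $\kappa(v)\sim\theta v^\rho$ for some $\theta>0$. For $c>0$ and real $p$, the rate
\[
O\big(\exp\{-c\,t^{\rho/(1+2\alpha\rho)}(\log t)^{-p}\}\big)
\]
is attainable in \eqref{limit}, in either distance, if and only if $p>2\alpha\rho/(1+2\alpha\rho)$.
\end{corollary}

\begin{remark}
The Pareto distribution itself is far from optimal. With Poisson counts it omits exactly the points below $t^{-\gamma}$. This changes the Laplace transform of the total by order $t^{1-\gamma}$, so that $d_K(t)\ge ct^{1-\gamma}$ by \eqref{bv}. Note also that our upper bounds pass to every function of the triple, for instance to the ratio $1+\Sigma_s(t)/\Xi_s(t)$ studied in \cite{ART}.
\end{remark}

\begin{remark}\label{all}
The proofs of the lower bounds use \eqref{A} only through \eqref{qlow} and the regular variation of $\kappa$. For an arbitrary $\Theta>0$, \eqref{qlow} holds with $\theta v$ in place of $\kappa(v)$ whenever $P(\Theta\le\theta)>0$. With this replacement, Proposition \ref{best}(i) and the implication (i)$\Rightarrow$(iii) of Proposition \ref{test} hold for every positive mixing variable, although they need not be sharp.
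\end{remark}

\section{Proofs}\label{s5}

\noindent\textbf{Proof of Proposition \ref{rigid}:} We write $F$, $H$, $Q$ for $F_t$, $H_t$, $Q_t$, and put $\eta_j=\exp\{-(1-j\beta^\rho)\omega\}$. The notation $f\preceq g$ means that $|f|\le e^{o(\omega)}g$ uniformly; every fixed power of $t$ is $\preceq1$. An estimate holds \emph{on the range} if, for every fixed $M>1$, it holds for
\[
1/M\le v=y^{-\alpha}\le\beta u+M .
\]
As $M$ is arbitrary, such an estimate may always be used on a slightly larger interval. By \eqref{qlow} and monotonicity,
\begin{equation}\label{qr}
1/q_r(v)\preceq e^{\beta^\rho\omega}\quad\text{on the range.}
\end{equation}

\emph{Reduction to smooth $F$.} Multiply the claims by independent factors with a common smooth density supported in $[1/(1+\zeta),1]$, and call the new distribution $F^\circ$. Each coordinate of $V(t)$ changes by a factor in this interval. The coordinates of $V$ have no atoms in $(0,\infty)$, so for sufficiently small $\zeta\le e^{-\omega}$ the distance $d_K(t)$ grows by at most $e^{-\omega}$. Also
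\[
\Psi_{F^\circ}(w,y)\le\Psi_F(w,y)\le\Psi_{F^\circ}\big((1+\zeta)w,\,y/(1+\zeta)\big).
\]
By the scaling of $\Psi$, it is thus enough to prove (a) and (b) for smooth $F$, with $\beta u+1$ in place of $\beta u$.\smallskip

\emph{The case $s=0$.} Apply \eqref{bv} to $e^{-w(x_2+x_3)}1_{\{x_2\le y\}}$. Together with \eqref{marg}, this shows that both $G_t(\Psi_F(w,y))$ and $G_t(H(\Psi(w,y)))$ equal $q_0(\Psi(w,y))+O(e^{-\omega})$. Let $\Psi(w,y)\le\beta u+M$ and $v_1=\beta u+M+1$. By \eqref{qr}, both values then exceed $G_t(H(v_1))$, so both arguments are less than $H(v_1)$. Since $G_t$ is convex and $0\le H\le1$, we have on $(0,H(v_1)]$
\[
|G_t'|\ge G_t(H(v_1))-G_t(H(v_1+1))\ge q_1(v_1+1)-O(e^{-\omega}).
\]
Consequently
\begin{equation}\label{R0}
R(w,y):=\Psi_F(w,y)-H(\Psi(w,y))\preceq\eta_1\qquad\text{for }\Psi(w,y)\le\beta u+M.
\end{equation}

We deduce that $H$ is nearly affine. Differentiation gives
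\begin{equation}\label{dR}
-e^{wy}\partial_yR(w,y)=F'(y)-H'(\Psi(w,y))\,\alpha y^{-\alpha-1}.
\end{equation}
Fix a smooth probability density $\chi$ supported in $[1,2]$. For $4\le v_0\le\beta u+1$ and $v_0/4\le y^{-\alpha}\le v_0$, put
\[
k(w,y)=\chi(\Psi(w,y)-v_0)\,\partial_w\Psi(w,y).
\]
The function $\Psi(\cdot,y)$ increases from $y^{-\alpha}$ to infinity. Hence $\int_0^\infty k\,dw=1$, and
\[
\int_0^\infty k(w,y)H'(\Psi(w,y))\,dw=\int\chi(v-v_0)H'(v)\,dv=:c(v_0)
\]
does not depend on $y$. On the support of $k$ we have $\Psi(wy,1)=y^\alpha\Psi(w,y)\le6$, so $wy$ is bounded. It follows that $w$, $ke^{wy}$ and $\partial_y(ke^{wy})$ are bounded there by a power of $t$. Multiply \eqref{dR} by $k$, integrate over $w$ and over an interval of values of $y$, and integrate by parts in $y$. By \eqref{R0},
\[
H(v)-H(v')-c(v_0)(v-v')\preceq\eta_1,\qquad v,v'\in[v_0/4,v_0].
\]
The interval $[1,\beta u+1]$ is covered by $O(\log t)$ such windows, with consecutive ones overlapping in length at least one. So their slopes differ by $\preceq\eta_1$, and
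\[
H(v)-H(1)-(H(2)-H(1))(v-1)\preceq\eta_1,\qquad1\le v\le\beta u+1 .
\]
Put $\tau=1/(H(2)-H(1))$ and $b=\tau H(1)-1$. By \eqref{first}, $\tau\sim t$ and $b\to0$. The last display gives (a), and with \eqref{R0} it gives (b).\smallskip

\emph{The case $s\ge1$, part (a).} Here $b=0$, and we recover $F$ from the large claims. Let $\mu(y)=\int_y^\infty e^{-x}dF(x)/\overline F(y)$, a nonincreasing function with values in $[0,1]$, and let $\mu_0$ be its analogue for $\Pi$. By \eqref{tr1},
\[
E\{e^{-\Lambda_s(t)};\Xi_s(t)\in I\}=E\{\mu(\Xi_s(t))^s;\Xi_s(t)\in I\}
\]
for each interval $I$ in the range. Applying \eqref{bv} to both sides and using \eqref{tr2}, we get
\[
\int_I(\mu^s-\mu_0^s)\,y^{-\alpha(s+1)-1}q_{s+1}(y^{-\alpha})\,dy=O(e^{-\omega}).
\]
The reciprocal of the weight is a product of two positive monotone functions. By \eqref{qr}, its supremum and its variation are $\preceq e^{\beta^\rho\omega}$. Integration by parts therefore gives $\int_I(\mu^s-\mu_0^s)\,dy\preceq\eta_1$. Take for $I$ the two intervals of length $\eta_1^{1/2}$ with endpoint $y$. Since $\mu$ is monotone and $\mu_0'\preceq1$, we find $\mu^s(y)-\mu_0^s(y)\preceq\eta_1^{1/2}$.

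Call a function $f$ on the range \emph{small} if $f\preceq\eta_1^{1/2}$ and $\int_If\preceq\eta_1$ uniformly over intervals $I$. We have shown that $\mu^s-\mu_0^s$ is small. Sums of small functions are small, and so is $\int_1^yf$ for small $f$. Suppose that $\phi(y,0)=0$ and that the derivatives of $\phi(y,z)$ of order at most two are $\preceq1$ for $|z|\le t^{-2}$. Then $\phi(y,f(y))$ is small as well. Indeed, it differs from $\partial_z\phi(y,0)f(y)$ by $\preceq\eta_1$, and this product can be integrated by parts.

Let $J(y)=\int_y^\infty e^{-x}\overline F(x)\,dx$ and $m(y)=e^{-y}-\mu(y)=J(y)/\overline F(y)$. Then $J'/J=-e^{-y}/m$, so
\[
\overline F(y)=\frac{J(1)}{m(y)}\exp\Big(-\int_1^y\frac{e^{-x}}{m(x)}\,dx\Big).
\]
The same identity holds for $\Pi$, with functions $J_0$ and $m_0$. On the range, $\mu_0$ is bounded away from zero and $m_0(y)=y^\alpha J_0(y)\ge c/t$. Put $\tau=J_0(1)/J(1)$. The rules above show in turn that $m-m_0$, $\log(\tau y^\alpha\overline F(y))$ and
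\[
h(v):=\tau H(v)-v
\]
are small, the last one also as a function of $v$. This proves (a), and $\tau\sim t$ follows from \eqref{first}.\smallskip

\emph{The case $s\ge1$, part (b).} We first improve the bound on $h$. Put $\widetilde G(v)=G_t(v/\tau)$ and $R=\widetilde G-G$. These are defined on the range, because $v+h(v)\le\tau$. By \eqref{der}, each of their derivatives is bounded there, uniformly in $t$. By \eqref{marg},
\begin{equation}\label{Gh}
\widetilde G(v+h(v))=G(v)+O(e^{-\omega}).
\end{equation}
Taylor's formula gives $R+\widetilde G'h\preceq\eta_1$, whence $\int_IR\preceq\eta_1$. On an interval of length one, the supremum norms satisfy
\[
\|f^{(j)}\|\le C_k\big(\delta^{-j}\|f\|+\delta^{k-j}\|f^{(k)}\|\big),\qquad0<j<k,\quad0<\delta\le1;
\]
see \cite[Chapter 2]{DL}. Apply this to $f(v)=\int_1^vR$, with $j=1,2$ and $\delta=\eta_1^{1/k}$. As $k$ is arbitrary, $R\preceq\eta_1$ and $R'\preceq\eta_1$. Now \eqref{Gh} gives $G(v+h(v))-G(v)\preceq\eta_1$. With \eqref{qr} and the formulas for $G_t'$ and $G'$, we obtain on the range
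\begin{equation}\label{fine}
h\preceq\eta_2,\qquad\widetilde q-q_{s+1}\preceq\eta_1,\qquad\text{where }\ \widetilde q(v)=\tau^{-s-1}Q^{(s+1)}(1-v/\tau).
\end{equation}

Let $y_0\le1$, $\Psi(w,y_0)\le\beta u+1$ and $I=[y_0,2y_0]$. By \eqref{tr1}, \eqref{tr2} and \eqref{bv},
\[
\int_I\widetilde q(\tau\Psi_F(w,y))\,d\big((\tau\overline F(y))^{s+1}\big)=\int_Iq_{s+1}(\Psi(w,y))\,d\big(y^{-\alpha(s+1)}\big)+O(e^{-\omega}).
\]
The integrand on the left is monotone in $y$ and at most $\widetilde q(\tau\overline F(2))=O(1)$. By \eqref{fine} and integration by parts, we may replace the integrator on the left by the one on the right, with an error $\preceq\eta_2$. The variation of the latter over $I$ is at least $1-2^{-\alpha}$. So the mean value theorem provides $y\in I$ with
\[
\widetilde q(\tau\Psi_F(w,y))-q_{s+1}(\Psi(w,y))\preceq\eta_2 .
\]
The function $\widetilde q$ is nonincreasing on $(0,\tau]$, and $q_{s+1}'=-q_{s+2}$. Evaluate $\widetilde q$ at $\Psi(w,y)\pm e^{\varepsilon\omega}\eta_3$, for any small $\varepsilon>0$, by means of \eqref{fine} and \eqref{qr}. This shows that $\tau\Psi_F(w,y)$ lies between these two points for large $t$. Thus $\tau\Psi_F(w,y)-\Psi(w,y)\preceq\eta_3$. Passing from $y$ to $y_0$ changes this difference by $\int_{y_0}^ye^{-wx}d(\tau F-\Pi)$, which is $\preceq\eta_2$ by \eqref{fine}. \hfill$\Box$\medskip

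\noindent\textbf{Proof of Proposition \ref{best}:} (i) We use an approximate form of the classical argument of Chebyshev and Markov, testing the measure against $1-p_n^2$. If (i) fails, there is $\varepsilon_0>0$ such that $d_K(t)\le e^{-\omega}$ along a sequence, with $\omega=(1+\varepsilon_0)\omega^*(t)$. Since $T$ is regularly varying with positive index, $T(\omega)/t$ tends to a finite limit greater than one. Also $u=\kappa^{-1}(\omega)=o(t)$, and Proposition \ref{rigid} applies. We reach a contradiction by showing that $\tau\ge(1-o(1))T(\omega)$.

Fix $\varepsilon\in(0,1/2)$ and put $L=((1-\varepsilon)u)^{-\gamma}$. Let $\sigma$ be the image of $L^\alpha\tau F_t$ under $x\mapsto x/L$; the image of $L^\alpha\Pi$ is $\Pi$. Choose $\beta$ with $3\beta^\rho<\varepsilon$, and then $B>1$ with $B^{-\alpha}\Psi(1,1)\le\beta$. Use Proposition \ref{rigid}(a) with $1-\varepsilon$ in place of $\beta$, and (b) with $\beta$, taking differences to eliminate $b$. For some $c>0$ this gives
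\begin{align}
(\sigma-\Pi)(1,y]&=O(e^{-c\omega}),&&1\le y\le B,\label{s-a}\\
\int_{(0,B]}(1-e^{-wx})\,d(\sigma-\Pi)&=O(e^{-(1-\varepsilon)\omega}),&&0\le w\le1/B.\label{s-b}
\end{align}
Set
\[
n=\Big\lfloor\frac{(1-2\varepsilon)\omega}{2\log\omega}\Big\rfloor,\qquad\lambda=\frac1{2nB},\qquad z(x)=\frac{1-e^{-\lambda x}}\lambda,\qquad f(x)=1-p_n(z(x))^2 .
\]
As $f(0)=0$, we can write $f(x)=\sum_{j=1}^{2n}c_j(1-e^{-j\lambda x})$. By Lemma \ref{jac},
\[
\sum_j|c_j|\le(2C/\lambda)^{2n}=\exp\{(1-2\varepsilon+o(1))\omega\}.
\]
So \eqref{s-b} gives $\int_{(0,B]}f\,d(\sigma-\Pi)\to0$. On $[1,B]$ we have $|f|+|f'|\le e^{O(n)}=e^{o(\omega)}$, so \eqref{s-a} gives $\int_{(1,B]}f\,d(\sigma-\Pi)\to0$. Since $f\le1$, we conclude that
\[
L^\alpha\tau\ge\int_{(0,1]}f\,d\sigma=\int_0^1f\,d\Pi+o(1).
\]
The map $z$ carries $\Pi$ on $(0,1]$ to a measure on $(0,z(1)]$ with density $1+O(\lambda)$ with respect to $\Pi$. Moreover $\Pi(z(1),1]=O(\lambda)$ and $1-p_n^2\le1$. Hence, by Lemma \ref{jac},
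\[
\int_0^1f\,d\Pi\ge m_n-1-O(\lambda m_n)=(1-o(1))m_n .
\]
Thus $\tau\ge(1-o(1))(1-\varepsilon)(1-2\varepsilon)^{2\alpha}T(\omega)$, and $\varepsilon$ was arbitrary.

(ii) Let $\omega=\omega^*(t)$, $n=\lfloor\omega/(2\log\omega)\rfloor$, $u=t/m_n$ and $L=u^{-\gamma}$. Then $u\sim\kappa^{-1}(\omega)$. Let $\nu$ be the image of $u(\sigma_n+\Pi|_{(1,\infty)})$ under $x\mapsto Lx$. It has mass $t$, so $F_t=\nu/t$ is a distribution. We have $\nu=\Pi$ on $(L,\infty)$, $\Delta_j=0$ for $j\le2n$, and $|\Delta_j|\le u\alpha/(1-\alpha)$ for all $j$. Proposition \ref{smooth} yields
\[
d_{TV}(t)\le C_\varepsilon\Big(\exp\{-((1-\varepsilon)^{2\rho}+o(1))\omega\}+u\frac{A^{2n}}{(2n)!}\Big).
\]
The last term is $e^{-(1+o(1))\omega}$, and again $\varepsilon$ is arbitrary. The formula for $\Theta=1$ follows from $\kappa^{-1}(\omega)=\omega$ and $\log\omega^*(t)\sim(\log t)/(1+2\alpha)$. \hfill$\Box$\medskip

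\noindent\textbf{Proof of Proposition \ref{test}:} For large integers $k$ define the regularly varying sequences
\[
t_k=\omega^{-1}(k),\qquad u_k=\kappa^{-1}(k),\qquad\xi_k=(t_k/u_k)^\gamma .
\]
The part of the integral \eqref{int} over $[t_k,t_{2k}]$ is of order $k\xi_k^{-1/2}$. Hence (iii) is equivalent to
\begin{equation}\label{series}
\sum_k\xi_k^{-1/2}<\infty .
\end{equation}
Clearly (ii) implies (i).\smallskip

\emph{(i) implies (iii).} By \eqref{first}, $t\overline F(a(t)y)\to y^{-\alpha}$. So $F$ satisfies \eqref{rv} and $a(t)\sim U(t)$, and the sequence $a_k=a(t_k)$ is regularly varying. Proposition \ref{best}(i) gives $t_k\ge(1-o(1))T(k)$. Therefore $\xi_k\to\infty$ and $u_k\le t_k$ eventually, and Proposition \ref{rigid} applies along $(t_k)$, with $\omega=k$.

Fix $\beta$ with $3\beta^\rho<1/2$. In the original scale, part (b) says that
\begin{equation}\label{loc}
\Psi_F(w,x)=c_k\Psi(w,x)+b_k+O(e^{-k/2})\quad\text{if }x\le a_k,\ \Psi(w,x)\le\beta u_ka_k^{-\alpha},
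\end{equation}
where $c_k=a_k^\alpha/\tau(t_k)$ and $b_k\to0$. Compare \eqref{loc} for $k$ and $k+1$, at $w=0$ and $x=a_k/2,\,a_k/4$. Since $a_k$ grows polynomially, $|c_{k+1}-c_k|+|b_{k+1}-b_k|=O(e^{-k/3})$. So $b_k=O(e^{-k/3})$ and $c_k=c+O(e^{-k/3})$ for some $c$. As $c_k\sim U(t_k)^\alpha/t_k$ is slowly varying, $c>0$. In particular $a_k^\alpha\sim ct_k$.

If $C_1$ is large, the conditions in \eqref{loc} therefore hold for large $k$ whenever $x\in I_k=[C_1\xi_k,2C_1\xi_k]$ and $0\le w\le1/x$. Put $D(x)=\overline F(x)-cx^{-\alpha}$. For these $x$ and $w$, integration by parts gives
\begin{equation}\label{Dw}
e^{-wx}D(x)+w\int_0^xe^{-wy}D(y)\,dy=\Psi_F(w,x)-c\Psi(w,x)=O(e^{-k/3}).
\end{equation}
With $w=0$ we get $D=O(e^{-k/3})$ on $I_k$. For large $j$, the intervals $I_k$ with $k\ge j$ cover $[C_1\xi_j,\infty)$. Since $\alpha<1$, $D$ is also integrable at zero. Hence
\[
M_j:=\int_0^\infty x^j|D(x)|\,dx\le C(C_1\xi_j)^j+C\sum_{k\ge j}(2C_1\xi_k)^{j+1}e^{-k/3}\le(C_2\xi_j)^j
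\]
for large $j$. The last step uses Potter's bound $\xi_k\le2\xi_j(k/j)^p$, valid for some $p$, the inequality $(k/j)^{p(j+1)}\le C^je^{k/6}$, and $\xi_j\le C^j$.

Next take $x=C_1\xi_k$ and $w=w_k=1/x$ in \eqref{Dw}. Together with the bound on the tail of $D$, this gives $\int_0^\infty e^{-w_ky}D(y)\,dy=O(e^{-k/4})$, which is smaller than any power of $w_k$. If $D$ had a first nonzero moment, of order $j$, the integral would be of exact order $w_k^j$. So $\int_0^\infty x^jD(x)\,dx=0$ for all $j\ge0$, and the measures $D^+dx$ and $D^-dx$ have the same moments.

By Carleman's theorem \cite[Chapter I]{ST}, a measure on $[0,\infty)$ whose moments $\mu_j$ satisfy $\sum_j\mu_j^{-1/(2j)}=\infty$ is the only measure on $[0,\infty)$ with these moments. If \eqref{series} failed, the bound on $M_j$ would thus give $D=0$ almost everywhere. This is impossible, because $\overline F\le1$ while $cx^{-\alpha}$ is unbounded at zero.\smallskip

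\emph{(iii) implies (ii).} As in Stieltjes' examples of indeterminate moment problems, we perturb a density by a function whose moments vanish. The perturbation must also cancel the singularity of $\Pi$ and preserve positivity.

Let $j_r(z)=\Gamma(r+1)(2/z)^rJ_r(z)$, $r>-1$, be the normalised Bessel function. We use the following facts from \cite{Wa}. The function $j_r$ is even and entire, $j_r(0)=1$, and $j_r(z)=O(z^{-r-1/2})$ as $z\to+\infty$. For $r>-1/2$, Poisson's integral gives $|j_r(z)|\le e^{|\operatorname{Im}z|}$, and $|j_r(z)|<1$ for $z>0$. The recurrence relation reads
\[
j_{-\alpha}(z)=j_{1-\alpha}(z)-\frac{z^2}{4(1-\alpha)(2-\alpha)}\,j_{2-\alpha}(z).
\]
It follows that $j_{-\alpha}j_{2-\alpha}\le j_{1-\alpha}j_{2-\alpha}<1$ on $(0,\infty)$. Hence there is $\delta\in(0,1/2)$ such that
\[
j_{-\alpha}(z)\,j_{2-\alpha}((1-\delta)z)\le1,\qquad z\ge0 .
\]
Indeed, uniformly in $\delta$, both factors lie in $[0,1]$ near zero and the product is $O(z^{2\alpha-3})$ at infinity. On the remaining compact set we use continuity in $\delta$.

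Put $\lambda_k=C_0\xi_k^{-1/2}$, with $C_0$ to be chosen below. By \eqref{series} there is $k_0$ with $2\sum_{k\ge k_0}\lambda_k\le\delta$. Using an infinite product as in Ingham \cite{In}, define
\[
g(z^2)=j_{-\alpha}(z)P(z),\qquad P(z)=j_{2-\alpha}((1-\delta)z)\prod_{k\ge k_0}\Big(\frac{\sin\lambda_kz}{\lambda_kz}\Big)^2 .
\]
For real $z$ the infinite product lies between $\max(0,1-z^2)$ and $1$. Hence
\begin{equation}\label{g1}
0\le1-g(x)\le C\min(1,x),\qquad x\ge0.
\end{equation}
Keeping only the factors with $n<k\le2n$, we also get, for all large $n$,
\begin{equation}\label{g2}
|g(x)|\le C\Big(\frac{C\xi_n}{C_0^2x}\Big)^n,\qquad x>0 .
\end{equation}
The constants $C$ in \eqref{g1} and \eqref{g2} do not depend on $C_0$. We claim that
\begin{equation}\label{g3}
\int_0^\infty x^jg(x)\,\Pi(dx)=0,\qquad j\ge1 .
\end{equation}
Up to a constant, this integral is $\int_0^\infty z^{2j-2}P(z)z^{1-\alpha}J_{-\alpha}(z)\,dz$. On the closed upper half-plane let $K(z)=z^{1-\alpha}H^{(1)}_{-\alpha}(z)$, where $H^{(1)}_{-\alpha}$ is the Hankel function. Then $K(z)+K(-z)=2z^{1-\alpha}J_{-\alpha}(z)$ for $z>0$, so the integral equals $\frac12\int_{\mathbb R}z^{2j-2}P(z)K(z)\,dz$. We have $K(z)=O(|z|^{1-2\alpha})$ at zero and $K(z)=O(|z|^{1/2-\alpha}e^{-\operatorname{Im}z})$ at infinity. Moreover $P(z)=O(|z|^{-m}e^{|\operatorname{Im}z|})$ for every $m$. Closing the contour in the upper half-plane proves \eqref{g3}.

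Now let $c=(\int(1-g)\,d\Pi)^{-\gamma}$ and
\[
F(dx)=(1-g(cx))\,\Pi(dx).
\]
By \eqref{g1} and \eqref{g2}, $F$ is a continuous distribution with $\overline F(x)\sim x^{-\alpha}$, and $c$ is bounded below independently of $C_0$. We have $U(t)\sim t^\gamma$ and
\[
\nu(dx)=tF_t(dx)=\vartheta\,(1-g(cU(t)x))\,\Pi(dx),\qquad\vartheta=tU(t)^{-\alpha}.
\]
Put $n=\lceil2\omega(t)\rceil$, $u=u_n$ and $L=u^{-\gamma}$. By regular variation, $U(t)L/\xi_n$ has a positive limit that does not depend on $C_0$. So by \eqref{g2} we can fix $C_0$ such that, for all large $t$,
\begin{equation}\label{g4}
|g(cU(t)x)|\le Ce^{-n}(x/L)^{-n},\qquad x\ge L .
\end{equation}
Since $\nu(1,\infty)=1$ and $L\le1$, this gives $\vartheta=1+O(e^{-n})$, and then $|\nu-\Pi|(L,\infty)=O(ue^{-n})$. By \eqref{g3},
\[
\Delta_j=(\vartheta-1)\int_0^L(x/L)^j\,\Pi(dx)+\vartheta\int_L^\infty(x/L)^jg(cU(t)x)\,\Pi(dx).
\]
By \eqref{g4}, this is $O(ue^{-n})$ uniformly for $1\le j\le n$. Since $g$ is bounded, $\Delta_j=O(u)$ uniformly for all $j\ge1$. Proposition \ref{smooth} with $\varepsilon=1/4$ now yields
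\[
d_{TV}(t)=O\big(q_0(9u/16)+ue^{-n}+uA^n/n!\big).
\]
Here $u$ grows polynomially in $n$, and $\kappa(9u/16)\sim(9/16)^\rho n$ with $(9/16)^\rho>1/2$. Hence $d_{TV}(t)=O(e^{-n/2})=O(e^{-\omega(t)})$. The construction of $F$ does not involve $s$. \hfill$\Box$

\section{Conclusion}\label{s6}

For $0<\alpha<1$ and a fixed number of large claims, the joint limit theorem of \cite{ART} can hold at a stretched exponential rate, but no positive mixing variable allows an exponential one. Under \eqref{A} we found the best exponent at a given time, including its constant, and an integral test for the rates that one claim distribution can sustain. Neither answer depends on $s$. On these scales, no near mixed Poisson process does better than the mixed Poisson process.

We have not treated $\alpha\ge1$ or a growing number of large claims. For mixing laws outside \eqref{A}, such as the gamma law, we have only the lower bounds of Remark \ref{all}.

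\end{document}
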